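# EXACT AFTER THE FACT: THE OPTIMAL POST-SAMPLING BUDGET FOR REMOVING DISCRETIZATION ERROR IN FLOW MATCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A flow model in dimension $d$ has been sampled with $a$ Euler steps. We show that further velocity evaluations can turn the finished sample into an *exact* draw from the model's continuous-time law, and we determine how many are needed. For $a\ge d$ and bounded fields with five bounded derivatives, the optimal expected number is $\Theta(d/a)$. The cost of removing all discretization error therefore tends to zero as the base run gets longer. For $a<d$ and $r\ge5$ bounded derivatives, the optimal cost is $(d/a)^{\Theta(1/r)}$. Hence a fixed expected budget suffices if and only if $a=\Omega(d)$, and exact sampling from scratch takes $O(d^{3/r})$ expected evaluations. The algorithm replaces the small correction that every sample needs by rare random jumps with the same effect on the law. It uses no Jacobian, divergence or score oracle. The lower bound holds for all adaptive randomized algorithms and comes from a rotation that the Euler trace cannot see.

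## 1 INTRODUCTION

The cost of sampling a flow model is counted in neural function evaluations (NFEs), and any standard solver leaves a discretization bias. Anonymous (2026) asked how much of it can be repaired once an $a$-step Euler run is over and only a few more NFEs are available. Their method, FixUp-FM, upgrades $K$ steps to Heun and improves mean ImageReward in experiments. For fixed $K$, however, their Corollary 1 shows that the endpoint moves by only $O(a^{-2})$. Euler's first-order bias remains.

A mean reward depends on the *law* of the output. We therefore ask for the strongest repair of that law: the corrected sample must be distributed exactly as the endpoint of the ODE. Every expected reward then takes the value it would have under perfect integration.

There are two obstacles. The ODE endpoint of a given seed cannot be computed from finitely many evaluations. Rejection sampling avoids computing it, but involves a $d\times d$ Jacobian determinant and discards the user's sample on rejection.

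We introduce **JumpFix**, which avoids both obstacles. Moving every sample by about $1/a$ can be traded, with no error in law, for moving a fraction $d/a$ of the samples by about $1/d$. The rate of these jumps is affine in one directional derivative of a log-density, so a single random coordinate can stand in for the determinant. Each jump then costs a number of NFEs that does not depend on $d$.

Let $b^\star(a,d)$ be the least worst-case expected number of additional NFEs of any exact corrector. For fields with $r\ge5$ bounded derivatives and $d\ge5$, we prove

$$
c\min\Big\{\frac da,\Big(\frac da\Big)^{1/(2r+3)}\Big\}\;\le\; b^\star(a,d)\;\le\; C\min\Big\{\frac da,\Big(\frac da\Big)^{3/r}\Big\}. \tag{1}
$$

The paper makes three contributions. **(1) Exact post-sampling correction.** JumpFix attains the upper bound. It returns the original sample with probability $1-O(d/a)$, and its output stays close to the ODE endpoint of the same seed. **(2) A drift-to-jump identity.** We realize a continuity equation by short jumps that can be simulated exactly from approximate values of its velocity field. **(3) Optimality.** We prove a lower bound that matches in both $a$ and $d$ whenever $a\ge d$, and we show that no hard cap on evaluations permits exactness.

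## 2 Related work

**Correcting a computed trajectory.** Defect correction (Zadunaisky, 1976), Parareal refinement (Selvam et al., 2024) and FixUp-FM improve a numerical solution after it has been computed. The optimal pathwise error for initial value problems decays polynomially in the number of evaluations (Kacewicz, 1984; Heinrich, 2013). Obzherin & Khrulkov (2026) study solver error at the level of densities and use it to choose time steps. We take the post-sampling setting from Anonymous (2026), but require zero error in law.

**Exact and high-accuracy sampling.** Levy & Elad (2026) obtain exact finite-step flow sampling for Gaussian targets. Exact simulation of diffusions (Beskos & Roberts, 2005; Blanchet et al., 2026) relies on the driving Brownian motion, which an ODE lacks. Vence-Nogueira (2026) samples Lipschitz tilts of a Gaussian exactly, given values of the log-density up to a constant. Score-based samplers reach error $\varepsilon$ at a cost polylogarithmic in $1/\varepsilon$ (Chen et al., 2026a), and their optimal dimension dependence is $\widetilde\Theta(\sqrt d)$ (Xun & Price, 2026; Chen et al., 2026b). Those results allow arbitrary data and inexact scores, so they are not comparable with (1). Our field is smooth, need not be a score, and is accessed only through its values. We know of no earlier bound on the cost of making a finished run exact.

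**Simulation tools.** Generator Matching realizes a probability path by either flows or jumps (Holderrieth et al., 2025). Auxiliary velocities, and event rates built from unbiased directional derivatives, appear in piecewise deterministic samplers (Bouchard-Côté et al., 2018; Bierkens et al., 2019). We also use Richardson extrapolation (Hairer et al., 1993), random accuracy levels (Rhee & Glynn, 2015), thinning (Lewis & Shedler, 1979), coordinate trace estimators (Avron & Toledo, 2011) and the series method (Devroye, 1986). What we add is the local jump rule of Section 3.2, its dimension-free implementation, and the lower bound.

## 3 Method: JumpFix

Fix an integer $r\ge5$ and $L>0$. Let $\mathcal F$ be the class of $C^r$ fields $f:\mathbb R^d\times[0,1]\to\mathbb R^d$ whose derivatives of orders $0,\dots,r$ have Euclidean operator norm at most $L$. The seed is $z\sim\gamma:=N(0,I_d/d)$, the usual Gaussian prior in units where a latent has length about one. Constants $c,C>0$ depend only on $(r,L)$ and may change from line to line. For a map $g$ on $\mathbb R^d$, write $\|g\|_k=\max_{j\le k}\sup_x\|D^jg(x)\|$. Put

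$$
h=1/a,\qquad \lambda=d/a,\qquad p=(r-1)/2\ge2 .
$$

The finished run is

$$
\bar x_0=z,\qquad \bar x_{k+1}=\bar x_k+hf(\bar x_k,kh),\qquad 0\le k<a .
$$

Its states and velocities form the *trace*. Write $E(z)=\bar x_a$, and let $\Phi$ be the time-one map of $\dot x=f(x,t)$.

A *corrector* is a measurable randomized algorithm that knows $(a,d,r,L)$ and receives the trace. It evaluates $f$ at an almost surely finite number $Q$ of adaptively chosen points and returns $Y\in\mathbb R^d$. Real arithmetic and draws from explicit distributions are free. The corrector is *exact* if $Y$ has the law of $\Phi(z)$ for every $f\in\mathcal F$. Define

$$
b^\star(a,d)=\inf_{\text{exact correctors}}\ \sup_{f\in\mathcal F}\ \mathbb E\,Q .
$$

### 3.1 A ladder of endpoint corrections

The ideal correction is $\Phi\circ E^{-1}$. We approximate it by smooth maps whose cost does not grow with $a$.

**Proposition 1** (Correction ladder)**.** There is $a_0=a_0(r,L)$ such that the following holds for $a\ge a_0$. The map $E$ is a diffeomorphism. Writing $\Phi\circ E^{-1}=\mathrm{id}+hw$, there are maps $w_0=0,w_1,w_2,\dots$ with $h\|w_n\|_1\le1/2$ and

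$$
\|w_n\|_4\le C,\qquad \|w_n-w\|_0\le C2^{-2pn},\qquad \|w_{n+1}-w_n\|_2\le C2^{-pn}. \tag{2}
$$

At any point, $w_n$ can be computed exactly with at most $Cn2^n$ NFEs (Appendix B).

For the rest of this section assume $a\ge a_0$. For $s\in[n,n+1)$ define

$$
T_s=\mathrm{id}+h\big[w_n+(s-n)(w_{n+1}-w_n)\big],\qquad F_s=T_s\circ E,\qquad H_s=F_s^{-1},
$$

$$
\eta_s=h2^{-pn},\qquad U_s=2^{pn}(w_{n+1}-w_n)\circ T_s^{-1}.
$$

The parameter $s$ measures accuracy and is unrelated to the ODE time $t$. Appendix B also gives

$$
\|F_s-\mathrm{id}\|_4+\|H_s-\mathrm{id}\|_4+\|U_s\|_2\le C,\qquad \|F_s-\Phi\|_0\le Ch2^{-2pn}. \tag{3}
$$

Let $\rho_s$ be the density of $F_s(z)$. It is the Euler law at $s=0$ and converges weakly to the target as $s\to\infty$. Since $\partial_sF_s=\eta_sU_s\circ F_s$, between integers it solves

$$
\partial_s\rho_s=-\eta_s\operatorname{div}(\rho_sU_s). \tag{4}
$$

### 3.2 Replacing drift by rare jumps

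Following the drift in (4) would use every level of the ladder. We construct a process with the same marginals that moves only finitely often.

Let $q$ be the probability density proportional to $(1+|\xi|^2)^{-(d+1)}$. It has mean zero, and its logarithm is $(d+1)$-Lipschitz. Attach a random velocity to each point through the joint density

$$
m_s(y,v)=\rho_s(y)\,q(v-U_s(y)).
$$

Write $\hat v=v/|v|$, and let $\partial_{\hat v}$ differentiate in $y$ along $\hat v$. Since $\rho_s=\gamma(H_s)\,|\det DH_s|$, Jacobi's formula gives $\partial_{\hat v}\log m_s=\frac1d\sum_{i=1}^d\Theta_i$, where

$$
\Theta_i=-d\langle H_s,DH_s\hat v\rangle+d\big\langle \mathbf e_i,\,DF_s(H_s)\,D^2H_s[\hat v,\mathbf e_i]\big\rangle-\big\langle\nabla\log q(v-U_s),DU_s\hat v\big\rangle. \tag{5}
$$

Here $\mathbf e_i$ is a coordinate vector, and $H_s,U_s$ and their derivatives are evaluated at $y$. By (3), there is $K=K(r,L)$ with

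$$
|\Theta_i|\le M(y):=Kd(1+|y|). \tag{6}
$$

**Jump rule.** A particle at $y$ jumps with label $v$ at intensity

$$
\Gamma_s(y,v)=\eta_s\,|v|\,q(v-U_s(y))\,\big[M(y)+\partial_{\hat v}\log m_s(y,v)\big], \tag{7}
$$

which is nonnegative by (6). It lands at $y+\ell\hat v$, where $\ell$ solves

$$
\int_0^\ell M(y+u\hat v)\,du=\mathcal E,\qquad \mathcal E\sim\mathrm{Exp}(1). \tag{8}
$$

Between jumps it does not move.

**Theorem 1** (Jumps reproduce the drift)**.** Start this process at an integer $n_0\ge0$ with $Y_{n_0}\sim\rho_{n_0}$. Then $Y_s\sim\rho_s$ for all $s\ge n_0$. The expected number of jumps on $[n_0,\infty)$ is at most $C\lambda2^{-pn_0}$, and the final position has exactly the law of $\Phi(z)$ (Appendix C).

For each label, mass leaves a point at rate $\eta_s|v|(Mm_s+\partial_{\hat v}m_s)$. The length distribution (8) makes it arrive at rate exactly $\eta_s|v|Mm_s$. The difference is a pure transport term, with no diffusive remainder.

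### 3.3 Deciding a jump with few evaluations

We simulate (7) by thinning a clock of rate $K'\eta_sM(y)$. Running this clock needs no evaluations. When it rings:

1. Compute a vector $\widetilde U$ with $|\widetilde U-U_s(y)|\le1/d$.
2. Draw $\xi$ from the density $q^+(\xi)=\frac12(1+|\xi|^2)q(\xi)$ and set $v=\widetilde U+\xi$. Draw $i$ uniformly from $\{1,\dots,d\}$.
3. Accept the label $v$ with probability

$$
\pi=\frac{2|v|}{K'(1+|\xi|^2)}\cdot\frac{q(v-U_s(y))}{q(\xi)}\cdot\Big(1+\frac{\Theta_i}{M(y)}\Big). \tag{9}
$$

We never compute $\pi$ exactly. We draw a uniform variable and refine an approximation of $\pi$ until the comparison is decided.

**Proposition 2** (Dimension-free decisions)**.** For a suitable $K'=K'(r,L)$, we have $0\le\pi\le1$, and accepted labels have intensity (7). If $s\in[n,n+1)$ and $\lambda\le2^{pn}$, steps 1–3 can be carried out exactly with at most $C(n+1)^22^n$ expected NFEs, uniformly in $y$ (Appendix D).

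### 3.4 Complete algorithm

**Algorithm 1** JumpFix

**Require:** access to $f$; the seed $z$ and endpoint $\bar x_a$ of the finished run

1. If $a<a_0$, replace the run by an $a_0$-step run from $z$, and set $a\leftarrow a_0$.
2. Let $n_0\ge0$ be the least integer with $\lambda\le2^{pn_0}$. Set $s\leftarrow n_0$ and $y\leftarrow\bar x_a+hw_{n_0}(\bar x_a)$.
3. Draw $\mathcal E'\sim\mathrm{Exp}(1)$. If $\mathcal E'\ge K'M(y)\int_s^\infty\eta_u\,du$, **return** $y$.
4. Advance $s$ to the solution $s'$ of $K'M(y)\int_s^{s'}\eta_u\,du=\mathcal E'$.
5. Propose a label as in Section 3.3. If it is accepted, move $y$ by (8). Go to step 3.

For $a\ge\max\{a_0,d\}$ we have $n_0=0$, so the first two steps cost nothing. The state of the algorithm is the pair $(s,y)$. It can be paused and resumed across requests without changing the output law.

## 4 Complexity analysis

### 4.1 Exactness at vanishing cost

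**Theorem 2** (Exact post-sampling correction)**.** For all $a,d\ge1$, JumpFix is an exact corrector. For every $f\in\mathcal F$,

$$
\mathbb EQ\le C\min\{\lambda,\lambda^{3/r}\},\qquad \mathbb P(Y\ne\bar x_a)\le C\lambda,\qquad \mathbb E|Y-\Phi(z)|\le\frac{C}{\max\{a,d\}} . \tag{10}
$$

The proof is in Appendix D. The last bound shows that the output is a refinement of the user's own sample.

The theorem also holds for any prior $N(0,\varsigma^2I_d)$ with $\varsigma^2\ge1/d$. Replace the first factor $d$ in (5) by $\varsigma^{-2}$ and take $M(y)=K(d+\varsigma^{-2}|y|)$. Then $M\ge Kd$ and $\int M\rho_s\le Cd$ still hold, and the proof is unchanged.

### 4.2 Optimality of the budget

**Theorem 3** (Lower bound)**.** For $d\ge5$ and $a\ge1$, every exact corrector satisfies

$$
\sup_{f\in\mathcal F}\mathbb EQ\ge c\min\{\lambda,\lambda^{1/(2r+3)}\}. \tag{11}
$$

A bump hidden between grid points changes the endpoint by only $O(h^r)$, so it cannot give (11). We instead rotate a random velocity by a phase that is constant along the Euler run and drifts at speed of order $h$ along the true solution. The law of the trace does not depend on the rotation, but the target law does. A run that never probes the rotation must fit under all the possible target densities at once. Their pointwise minimum loses mass of order $d/a$ (Appendix E).

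**Corollary 1** (The value of a finished run)**.** Let $d\ge5$.

1. If $a\ge d$, then $c\,d/a\le b^\star(a,d)\le C\,d/a$.
2. Along any sequence of pairs $(a,d)$, the budget $b^\star(a,d)$ is bounded if and only if $d/a$ is bounded.
3. Exact sampling from scratch has optimal expected cost between $cd^{1/(2r+3)}$ and $Cd^{3/r}$.

The first two parts follow from (1). For the third, take $a=1$: producing the trace costs one NFE, and a sampler from scratch is a corrector that ignores it.

Finally, the budget has to be measured in expectation.

**Proposition 3** (No hard cap)**.** For all $a,d\ge1$ and every integer $b$, no exact corrector has $Q\le b$ almost surely for all $f\in\mathcal F$ (Appendix F).

### 4.3 Scope

These are oracle-complexity results in exact arithmetic, and we report no experiments. Exactness refers to the model's law, so training error remains. We assume a uniform grid and global bounds on the field and five derivatives, whereas the analysis of FixUp-FM uses two derivatives locally. Our constants grow exponentially in $L$, so the stated dimension dependence applies to families with bounded $L$. For $a<d$, which includes current image models, we determine the exponent in (1) only up to a constant factor.

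## REFERENCES

Anonymous. Patch the path: Fixed-budget post-sampling trajectory upgrade for flow matching. Submission to ICLR 2027, 2026.

H. Avron and S. Toledo. Randomized algorithms for estimating the trace of an implicit symmetric positive semi-definite matrix. *J. ACM*, 58, 2011.

A. Beskos and G. O. Roberts. Exact simulation of diffusions. *Ann. Appl. Probab.*, 15, 2005.

J. Bierkens, P. Fearnhead, and G. Roberts. The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. *Ann. Statist.*, 47, 2019.

J. Blanchet, J. Jin, and H. Liu. Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330, 2026.

A. Bouchard-Côté, S. J. Vollmer, and A. Doucet. The bouncy particle sampler. *J. Amer. Statist. Assoc.*, 113, 2018.

F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026a.

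F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, and M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026b.

L. Devroye. *Non-Uniform Random Variate Generation*. Springer, 1986.

E. Hairer, S. P. Nørsett, and G. Wanner. *Solving Ordinary Differential Equations I*. Springer, 2nd edition, 1993.

S. Heinrich. Complexity of initial value problems in Banach spaces. *J. Math. Phys. Anal. Geom.*, 9:73–101, 2013.

P. Holderrieth et al. Generator Matching: Generative modeling with arbitrary Markov processes. In *ICLR*, 2025.

B. Kacewicz. How to increase the order to get minimal-error algorithms for systems of ODE. *Numer. Math.*, 45, 1984.

R. Levy and M. Elad. Correcting CondOT: Exact finite-step sampling in Gaussian flow matching. arXiv:2609.39488, 2026.

P. A. W. Lewis and G. S. Shedler. Simulation of nonhomogeneous Poisson processes by thinning. *Naval Res. Logist. Quart.*, 26, 1979.

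E. Obzherin and V. Khrulkov. Density-level backward error for low-NFE generative flows. arXiv:2610.29475, 2026.

C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 63, 2015.

N. R. Selvam, A. Merchant, and S. Ermon. Self-refining diffusion samplers: Enabling parallelization via parareal iterations. In *NeurIPS*, 2024.

R. Vence-Nogueira. The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381, 2026.

Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

P. E. Zadunaisky. On the estimation of errors propagated in the numerical integration of ordinary differential equations. *Numer. Math.*, 27, 1976.

## A Notation and elementary facts

All derivative norms are multilinear operator norms. Taylor's formula, the chain rule and Gronwall's inequality therefore introduce no dependence on $d$. We use three further facts.

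**Composition and inversion.** Maps $\mathrm{id}+g$ with $\|g\|_4\le C$ are closed under composition, with a new constant. If also $\sup\|Dg\|\le1/2$, the map is a diffeomorphism and its inverse has the same form. This follows from the contraction principle and implicit differentiation.

**Interpolation.** The Landau–Kolmogorov inequality on $\mathbb R$ states that $\|g^{(j)}\|_\infty\le C\|g\|_\infty^{1-j/4}\|g^{(4)}\|_\infty^{j/4}$ for $0\le j\le4$. Apply it to scalar projections of a map along lines, and polarize. For maps on $\mathbb R^d$ this gives

$$
\|g\|_2\le C\|g\|_0^{1/2}\|g\|_4^{1/2}. \tag{A.1}
$$

**The label density.** The density $q$ is the law of a standard Gaussian vector divided by an independent $\chi_{d+2}$ variable. Hence $\int|\xi|^2q=d\,\mathbb E\chi_{d+2}^{-2}=1$, and $q^+$ is a probability density. Direct differentiation gives

$$
|\nabla\log q|\le d+1,\qquad \|D^2\log q\|\le2(d+1). \tag{A.2}
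$$

## B Proof of Proposition 1

Put $P=2p=r-1$. Let $E_N$ be the $N$-step Euler map, so that $E=E_a$.

### B.1 Dimension-free Euler expansions

First,

$$
\|\Phi-\mathrm{id}\|_4\le C,\qquad \|E_N-\Phi\|_4\le C/N. \tag{B.1}
$$

To see this, differentiate the ODE with respect to its initial value up to four times, in unit directions. Each derivative solves a linear equation with coefficient $D_xf$, forced by lower derivatives. Differentiating the Euler recursion gives Euler's method for the same system. By Gronwall's inequality and induction on the order, the exact and discrete derivatives are bounded by $C$. On that range, the right-hand side of the system is bounded by $C$ and is $C$-Lipschitz in state and time, because $r\ge5$. The usual first-order error bound gives (B.1).

Second, there is a polynomial $\Pi(\tau)$ of degree at most $P$, whose coefficients are maps on $\mathbb R^d$, such that

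$$
\Pi(0)=\Phi,\qquad \|E_N-\Pi(1/N)\|_0\le CN^{-P-1}\quad(N\ge1). \tag{B.2}
$$

This is Gragg's expansion (Hairer et al., 1993, Section II.8). We give the argument to check that the constant is uniform. Let $e_0(t)$ be the exact trajectory. For $1\le j\le P$, define $e_j$ by $e_j(0)=0$ and

$$
\dot e_j=D_xf\,e_j-\sum_{i=0}^{j-1}\frac{e_i^{(j+1-i)}}{(j+1-i)!}+\sum_{l=2}^j\frac1{l!}\sum_{\substack{i_1+\dots+i_l=j\\ i_1,\dots,i_l\ge1}}D_x^lf[e_{i_1},\dots,e_{i_l}],
$$

with the derivatives of $f$ taken at $(e_0(t),t)$. The derivatives of $e_0$ of orders $1,\dots,r+1$ are bounded by $C$. By induction, the forcing above is bounded in $C^{r-j}$, so $e_j$ is bounded in $C^{r+1-j}$.

Set $X(t)=\sum_{j=0}^P\tau^je_j(t)$ for $0<\tau\le1$. The equation for $e_j$ cancels the coefficient of $\tau^{j+1}$ in the Taylor expansion of

$$
X(t+\tau)-X(t)-\tau f(X(t),t).
$$

This residual is therefore at most $C\tau^{P+2}$. The discrete Gronwall inequality gives (B.2) with $\Pi(\tau)=X(1)$.

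### B.2 Approximating the Euler error by coarse runs

Let $\ell_1,\dots,\ell_{P+1}$ be the Lagrange polynomials for the nodes $1,\frac12,\dots,\frac1{P+1}$. Then

$$
\sum_i\ell_i=1,\qquad \sum_i\ell_i(N\tau)\,\Pi\big(1/(iN)\big)=\Pi(\tau).
$$

Put $\Phi_N=\sum_i\ell_i(0)E_{iN}$. By (B.1) and (B.2),

$$
\|\Phi_N-\Phi\|_4\le C/N,\qquad \|\Phi_N-\Phi\|_0\le CN^{-P-1}. \tag{B.3}
$$

Let $W=(\Phi-E)/h$, so that $\|W\|_4\le C$. Define

$$
W_N=\begin{cases}\sum_ic_iE_{iN},\quad c_i=\big(\ell_i(0)-\ell_i(Nh)\big)/h,& N\le a,\\[2pt] (\Phi_N-E)/h,&N>a.\end{cases}
$$

In either case $W_N$ costs at most $CN$ NFEs. We claim that

$$
\|W_N\|_4\le C,\qquad\|W_N-W\|_0\le CN^{-P}. \tag{B.4}
$$

For $N>a$, this follows from (B.3) and $W_N-W=a(\Phi_N-\Phi)$. For $N\le a$, we have $|c_i|\le CN$ and $\sum_ic_i=0$. Thus $W_N=\sum_ic_i(E_{iN}-\Phi)$, and (B.1) gives the first bound. By (B.2), $W_N$ is within $CN^{-P}$ of $(\Pi(0)-\Pi(h))/h$. The latter is within $Ch^P\le CN^{-P}$ of $W$.

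### B.3 Passing from the seed to the endpoint

The inverse $\Psi=\Phi^{-1}$ is the time-one map of $-f(x,1-t)\in\mathcal F$. Let $\Psi_N$ be its approximation as in (B.3). Put $\omega=W\circ\Psi$ and $\omega_N=W_N\circ\Psi_N$. Then

$$
\|\omega\|_4+\|\omega_N\|_4\le C,\qquad \|\omega_N-\omega\|_0\le CN^{-P}.
$$

Choose $a_0$ so that $h\|\omega\|_1$ and $h\|\omega_N\|_1$ are at most $1/2$. Then $E\circ\Psi=\mathrm{id}-h\omega$ is a diffeomorphism, and so is $E$. The inverse of $E\circ\Psi$ is $\mathrm{id}+hw$, where

$$
w=\omega\circ(\mathrm{id}+hw),\qquad\|w\|_4\le C.
$$

Define $w_n$ by starting at $g=0$ and applying

$$
g\longmapsto\omega_{2^n}\circ(\mathrm{id}+hg)
$$

exactly $Pn$ times. Evaluating $w_n$ at a point costs at most $Cn2^n$ NFEs. The iteration is a $\frac12$-contraction in $\|\cdot\|_0$, and it moves $w$ by at most $C2^{-Pn}$. Hence $\|w_n-w\|_0\le C2^{-Pn}$.

For $1\le j\le4$, the $j$th derivative of the new iterate is $hD\omega_{2^n}D^jg$ plus terms that involve only lower derivatives of $g$. By induction on $j$, its supremum is at most $\frac12\sup\|D^jg\|+C$. Thus $\|w_n\|_4\le C$. Enlarging $a_0$ gives $h\|w_n\|_1\le1/2$, and (A.1) gives the last bound in (2).

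Finally, (3) follows from Appendix A and the identities

$$
H_s=\Psi\circ(\mathrm{id}+hw)\circ T_s^{-1},\qquad \Phi=(\mathrm{id}+hw)\circ E. \tag{B.5}
$$

∎

## C Proof of Theorem 1

### C.1 The balance identity

Let $\Lambda_s(y)=\int\Gamma_s(y,v)\,dv$ be the total jump rate. By (3) and (6), $\Lambda_s\le C\eta_sM$. Also $\int M\rho_s\le Cd$, because $\mathbb E|F_s(z)|\le C$. Therefore

$$
\int_{n_0}^\infty\!\!\int\Lambda_s\rho_s\,dy\,ds\le C\lambda2^{-pn_0}. \tag{C.1}
$$

The length in (8) has density $M(y+\ell\hat v)\exp\big(-\int_0^\ell M(y+u\hat v)\,du\big)$. Particles with density $\nu$ thus arrive at $x$ at rate

$$
(\mathcal G_s\nu)(x)=M(x)\int\!\!\int_0^\infty\nu(x-\ell\hat v)\,\Gamma_s(x-\ell\hat v,v)\,e^{-\int_0^\ell M(x-u\hat v)du}\,d\ell\,dv .
$$

Take $\nu=\rho_s$. Since $\rho_s\Gamma_s=\eta_s|v|(Mm_s+\partial_{\hat v}m_s)$, the integrand equals

$$
-\eta_s|v|\,\frac{d}{d\ell}\Big[m_s(x-\ell\hat v,v)\,e^{-\int_0^\ell M(x-u\hat v)du}\Big].
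$$

The bracket vanishes at infinity, because $m_s$ is bounded and $M\ge Kd$. Hence $\mathcal G_s\rho_s=\eta_sM\int|v|m_s\,dv$, and

$$
\mathcal G_s\rho_s-\Lambda_s\rho_s=-\eta_s\int v\cdot\nabla_ym_s\,dv=-\eta_s\operatorname{div}(\rho_sU_s)=\partial_s\rho_s. \tag{C.2}
$$

The middle step uses $\int v\,m_s\,dv=\rho_sU_s$. Differentiation under the integral is valid because, locally in $y$, $|\nabla_ym_s|$ is bounded by a multiple of $q(v)$, by (A.2).

### C.2 Identification of the law

Put $S_{u,s}(x)=\exp\big(-\int_u^s\Lambda_{u'}(x)\,du'\big)$. Solving (C.2) at fixed $x$ gives

$$
\rho_s=S_{n_0,s}\,\rho_{n_0}+\int_{n_0}^sS_{u,s}\,\mathcal G_u\rho_u\,du .
$$

Let $\nu^l_s$ be the subprobability density of $Y_s$ on the event that at most $l$ jumps have occurred, and set $\nu^{-1}=0$. Conditioning on the last jump gives

$$
\nu_s^l=S_{n_0,s}\,\rho_{n_0}+\int_{n_0}^sS_{u,s}\,\mathcal G_u\nu_u^{l-1}\,du .
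$$

Since $\mathcal G_u$ preserves order, induction yields $\nu_s^l\le\rho_s$ for all $l$.

The total number of jumps, truncated at $l+1$, has expectation $\iint\Lambda_s\nu_s^l\,dy\,ds$. By (C.1) and monotone convergence, the untruncated number has expectation at most $C\lambda2^{-pn_0}$. In particular, it is almost surely finite.

Consequently $\nu_s^l$ increases to the probability density of $Y_s$. This density is at most $\rho_s$, so it equals $\rho_s$. The process is eventually constant, and its final value has law $\lim_s\rho_s$. By (3), this is the law of $\Phi(z)$. ∎

## D Proofs of Proposition 2 and Theorem 2

### D.1 Correctness of thinning

We have $2|v|/(1+|\xi|^2)\le2|\widetilde U|+1\le C$. By (A.2), the ratio of densities in (9) is at most $e^{(d+1)/d}\le e^2$. The last factor lies in $[0,2]$ by (6). So $\pi\in[0,1]$ for large enough $K'$.

Averaging over $i$, the intensity of accepted labels is

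$$
K'\eta_sM(y)\,q^+(v-\widetilde U)\,\mathbb E_i\pi=\eta_s|v|\,q(v-U_s(y))\,\big(M(y)+\mathbb E_i\Theta_i\big)=\Gamma_s(y,v).
$$

### D.2 Cost of one decision

One evaluation of $T_s$ or of $w_{n+1}-w_n$ costs at most $\mathsf c_n:=C(n+1)2^n$ NFEs. The iteration

$$
x_0=y,\qquad x_{l+1}=y-(T_s-\mathrm{id})(x_l)
$$

approximates $T_s^{-1}(y)$ within $Ch2^{-l}$. By (2), it also gives $U_s(y)$ within $Ch2^{-l}$. Since $hd=\lambda\le2^{pn}$, accuracy $\delta/d$ for $U_s$, with $\delta\le1$, needs at most $C(n+1+\log(1/\delta))$ iterations. In particular, $\widetilde U$ costs at most $C(n+1)\mathsf c_n$.

At stage $j\ge0$, put $\epsilon=2^{-Pj}$. We can evaluate the following at any point.

- $F_s$ within $C\epsilon$, using $T_s\circ(\Phi_{2^j}-hW_{2^j})$.
- $H_s$ within $C\epsilon$, using (B.5) with $\Psi_{2^j}$, $w_j$ and $Pj$ inverse iterations.
- $U_s$ within $\epsilon/d$, as above.

Each of these costs at most $C[(j+1)2^j+(j+n+1)\mathsf c_n]$ NFEs.

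By (3), finite differences with step $\epsilon^{1/3}$ give $DH_s\hat v$, $DU_s\hat v$ and $D^2H_s[\hat v,\mathbf e_i]$ within $C\epsilon^{1/3}$. One more difference applies $DF_s(H_s)$ to the last vector with the same accuracy. The number of points used is an absolute constant.

By (5) and (A.2), we obtain $\Theta_i$ within $CM(y)\epsilon^{1/3}$. By (A.2), we obtain the density ratio in (9) within $C\epsilon$. Stage $j$ therefore gives $\pi$ with a known error bound $C2^{-Pj/3}$.

Draw one uniform variable on $[0,1]$, and stop at the first stage that determines whether it is below $\pi$. Stage $j$ is reached with probability at most $C2^{-Pj/3}\le C2^{-4j/3}$. The expected cost is at most

$$
C\sum_{j\ge0}2^{-4j/3}\big[(j+1)2^j+(j+n+1)\mathsf c_n\big]\le C(n+1)^22^n .
$$

This proves Proposition 2. ∎

### D.3 Total cost and displacement

Suppose first that $a\ge a_0$. Step 2 of Algorithm 1 produces $F_{n_0}(z)\sim\rho_{n_0}$. By Theorem 1 and Proposition 2, the algorithm simulates a process with marginals $\rho_s$. The expected number of rings in $[n,n+1)$ is

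$$
K'\int_n^{n+1}\eta_s\int M\rho_s\,dy\,ds\le C\lambda2^{-pn}.
$$

This is summable, so the algorithm stops almost surely, and its output is exact. The cost bound of Proposition 2 holds conditionally on the past at each ring. Thus

$$
\mathbb EQ\le Cn_02^{n_0}+C\lambda\sum_{n\ge n_0}(n+1)^22^{(1-p)n}.
$$

If $\lambda\le1$, then $n_0=0$, and this is at most $C\lambda$ because $p\ge2$. If $\lambda>1$, it is at most $C(n_0+1)^22^{n_0}$. Since $2^{n_0}<2\lambda^{2/(r-1)}$ and $2/(r-1)<3/r$, this is at most $C\lambda^{3/r}$.

For $\lambda\le1$, the output differs from $\bar x_a$ only if a jump occurs, which has probability at most $C\lambda$. For $\lambda>1$, the second bound in (10) is trivial.

By (8), each jump has length at most $\mathcal E/(Kd)$ for a fresh exponential variable $\mathcal E$. With (3), this gives

$$
\mathbb E|Y-\Phi(z)|\le Ch2^{-2pn_0}+\frac{C\lambda2^{-pn_0}}{d}\le Ch2^{-pn_0}\le C\min\{1/a,1/d\}.
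$$

If $a<a_0$, the replacement run costs $a_0$ NFEs. Since $\lambda\ge1/a_0$ in that case, only the constants change. ∎

## E Proof of Theorem 3

### E.1 A rotation hidden from the trace

Let $d'=\lfloor(d-1)/2\rfloor$, so that $d'\ge\max\{2,d/3\}$. Write states as $x=(x^0,x',x'')\in\mathbb R\times\mathbb R^{d'}\times\mathbb R^{d'}$. If one coordinate is left over, it has zero velocity and we omit it from the notation. Set

$$
J=\max\{1,\lfloor\lambda^{1/(2r+3)}\rfloor\},\qquad\theta=c_0J^{-r-1},\qquad\alpha=\min\{1,L/2\},
$$

where $c_0\le1$ is a small constant. Since $J^{2r+2}\le d$, we have $d\theta^2\ge c_0^2$. Also $J\theta\le1$.

Divide $[0,1]$ into $J$ equal open slots with midpoints $t_j^*$. Fix a smooth even probability density $\beta$ with compact support in $(-\frac12,\frac12)$. Put

$$
u_j(t)=J(t-t_j^*),\qquad \phi(x,t)=x^0-\tfrac\alpha2(t^2-ht).
$$

For unit vectors $G_j\in\mathbb R^{d'}$ and antisymmetric matrices $\Omega_j$ with $\|\Omega_j\|\le1$, consider the field

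$$
\dot x^0=\alpha t,\qquad \dot x'=\theta J\sum_j\beta(u_j)\,e^{\phi\Omega_j}G_j,\qquad\dot x''=\theta J\sum_ju_j\beta(u_j)\,e^{\phi\Omega_j}G_j. \tag{E.1}
$$

The matrices $e^{\phi\Omega_j}$ are orthogonal, and the summands have disjoint supports. So the last two components and their derivatives up to order $r$ are bounded by $C\theta J^{r+1}=Cc_0$. For small $c_0$, all these fields lie in $\mathcal F$.

Euler's method gives $\bar x_k^0=z^0+\frac\alpha2(t^2-ht)$ at $t=kh$, whereas the exact solution is $x^0(t)=z^0+\frac\alpha2t^2$. Therefore

$$
\phi=z^0\ \text{ on the Euler trace},\qquad \phi=z^0+\tfrac{\alpha h}2t\ \text{ on the exact trajectory}. \tag{E.2}
$$

Draw the $G_j$ independently and uniformly from the sphere, independently of $z$. In the *base model*, all $\Omega_j$ vanish. In *model* $(j,\Omega)$, we set $\Omega_j=\Omega$ and the other matrices vanish.

Couple the two models by using $e^{-z^0\Omega}G_j$ in place of $G_j$ in model $(j,\Omega)$. By rotation invariance, this vector is still uniform and independent of the seed and of the other vectors. By (E.2), the two traces coincide. The two fields also coincide outside slot $j$. With shared internal randomness, a corrector therefore behaves identically in both models unless it queries slot $j$.

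Fix an exact corrector. In the base model, let $\nu_j$ be the subprobability law of its output on the event that it never queries slot $j$. Let $\mu_{j,\Omega}$ be the law of the exact endpoint in model $(j,\Omega)$. The coupling and exactness give

$$
\nu_j\le\mu_{j,\Omega}\qquad\text{for every admissible }\Omega. \tag{E.3}
$$

### E.2 The possible targets

In the base model, the exact endpoint is

$$
X=\Big(z^0+\tfrac\alpha2,\ z'+\theta\sum_iG_i,\ z''\Big).
$$

Fix $j$ and write $G=G_j$. Put $\tau=\alpha h/(2J)\le1$ and $\kappa=\theta\tau\int u^2\beta(u)\,du$. By (E.2), along the exact trajectory in slot $j$ we have $\phi=z^0+\alpha ht_j^*/2+\tau u_j$. The rotation by $z^0+\alpha ht_j^*/2$ can be absorbed into $G$. Hence $\mu_{j,\Omega}$ is the law of $X+\Delta_\Omega$, where

$$
\Delta_\Omega=(0,B_\Omega G,A_\Omega G),\qquad B_\Omega=\theta\!\int\!\beta(u)(e^{\tau u\Omega}-I)\,du,\qquad A_\Omega=\theta\!\int\! u\beta(u)e^{\tau u\Omega}\,du .
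$$

Since $\beta$ is even and $|(e^{\tau u\Omega}-I-\tau u\Omega)G|\le\frac12\tau^2u^2|\Omega^2G|$,

$$
|B_\Omega G|+|A_\Omega G-\kappa\Omega G|\le\kappa\|\Omega\|\,|\Omega G|. \tag{E.4}
$$

The density $\mu_{j,\Omega}(y)$ is a Gaussian mixture and is continuous in $\Omega$. Apply (E.3) to a countable dense set of matrices. It follows that $\nu_j$ has a density bounded almost everywhere by $\inf_\Omega\mu_{j,\Omega}(y)$. We may thus choose a different matrix at each output point. Take

$$
\Omega(y)=\frac{\varrho}{2R^2}\big(y'y''^\top-y''y'^\top\big)\,\mathbf 1\{|y'|\le R,\ |y''|\le R\},
$$

with $R\ge4$ and $\varrho\le1$ to be fixed. Its norm is at most $\varrho$. For fixed $G_1,\dots,G_J$, changing variables from $y$ to $z$ gives

$$
\nu_j(\mathbb R^d)\le\int\mu_{j,\Omega(y)}(y)\,dy=\mathbb E\exp\Big(d\langle z,\Delta_{\Omega(X)}\rangle-\frac d2|\Delta_{\Omega(X)}|^2\Big).
$$

Where $\Omega(X)\neq0$, we have $|z'|\le R+1$ and $|z''|\le R$. By (E.4), it follows that

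$$
\nu_j(\mathbb R^d)\le\mathbb Ee^Z,\qquad Z=d\kappa\langle X'',\Omega(X)G\rangle+d\kappa\varrho(R+1)\,|\Omega(X)G|. \tag{E.5}
$$

### E.3 The missing mass

Condition on $G$. Then $\langle X'',G\rangle\sim N(0,1/d)$, and

$$
\langle X',G\rangle-\theta=\langle z',G\rangle+\theta\sum_{i\ne j}\langle G_i,G\rangle .
$$

A coordinate of a uniform unit vector in $\mathbb R^{d'}$ is sub-Gaussian with variance proxy $1/d'$. The right-hand side is thus centered and sub-Gaussian, with variance proxy at most $1/d+J\theta^2/d'\le4/d$. Since $d\theta^2\ge c_0^2$, the variable

$$
V=\big(|\langle X',G\rangle|+|\langle X'',G\rangle|\big)/\theta
$$

satisfies $\mathbb Ee^{tV}\le C_t$ for every $t>0$, where $C_t$ depends only on $(t,r,L)$.

The vector $X''$ is isotropic and independent of $(X',G)$. Averaging over it gives

$$
\mathbb E\langle X'',\Omega(X)G\rangle=-\frac{\varrho}{2R^2}\Big(1-\frac1{d'}\Big)\,\mathbb E\big[|X''|^2;\,|X''|\le R\big]\ \mathbb E\big[\langle X',G\rangle;\,|X'|\le R\big].
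$$

We have $\mathbb E|X''|^2\ge1/3$ and $\mathbb E|X''|^4\le1$. So the first truncated expectation is at least $1/3-R^{-2}\ge1/4$.

We also have $\mathbb E\langle X',G\rangle=\theta$ and $\mathbb E|X'|^2\le2$. By the Cauchy–Schwarz and Markov inequalities, the second truncated expectation is at least $\theta\big(1-\sqrt{2\mathbb EV^2}/R\big)$. Fix $R=R(r,L)$ so that this is at least $\theta/2$. Then, for a constant $c_1>0$,

$$
\mathbb E\langle X'',\Omega(X)G\rangle\le-c_1\varrho\theta,\qquad |\Omega(X)G|\le C\varrho\theta V.
$$

Write $\sigma=d\kappa\theta\varrho$. These bounds give

$$
|Z|\le C\sigma V,\qquad \mathbb EZ\le-c_1\sigma+C\varrho\sigma.
$$

For $\sigma\le1$, the inequality $e^x\le1+x+x^2e^{|x|}$ yields

$$
\mathbb Ee^Z\le1-c_1\sigma+C\varrho\sigma+C\sigma^2 .
$$

Choose small constants $\varrho_0,\sigma_0$ and set $\varrho=\min\{\varrho_0,\sigma_0/(d\kappa\theta)\}$. Then $\mathbb Ee^Z\le1-c\min\{1,d\kappa\theta\}$.

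Finally, $d\kappa\theta$ is a positive constant times $\lambda J^{-2r-3}$. By (E.5), in the base model the corrector queries each slot with probability at least $c\min\{1,\lambda J^{-2r-3}\}$. The slots are disjoint, so

$$
\mathbb EQ\ge cJ\min\{1,\lambda J^{-2r-3}\}\ge c\min\{\lambda,\lambda^{1/(2r+3)}\}.
$$

The left side is an average over fields in $\mathcal F$, so the supremum is at least as large. ∎

## F Proof of Proposition 3

Choose smooth bumps $\psi_1,\dots,\psi_{b+1}$ with disjoint supports in $(0,h)$ and a common integral $\epsilon\in(0,1)$. Take them small enough that

$$
f_\sigma(x,t)=\sum_j\sigma_j\psi_j(t)\,\mathbf e_1
$$

lies in $\mathcal F$ for all signs $\sigma_j=\pm1$. Draw the signs independently and uniformly.

The trace does not depend on the signs, and each evaluation reveals at most one of them. After at most $b$ evaluations, some sign is unread. Conditionally on the entire run, the unread signs are still independent and uniform. With $Y^{(1)}$ denoting the first coordinate of the output, it follows that

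$$
\mathbb E\big[\sigma_1\cdots\sigma_{b+1}\,e^{\mathrm iY^{(1)}}\big]=0.
$$

For an exact corrector, the conditional law of $Y^{(1)}$ given the signs is $N(\epsilon\sum_j\sigma_j,\,1/d)$. The same expectation then equals $e^{-1/(2d)}(\mathrm i\sin\epsilon)^{b+1}\ne0$, a contradiction. ∎
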